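\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\Id}{\mathds{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\title{Sub- and superadditivity of the Hockey-Stick R\'enyi divergence\\ for orders up to two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The R\'enyi divergence built from quantum Hockey-Stick divergences is not additive under tensor products. It regularizes to the Petz R\'enyi divergence for orders $\alpha<1$ and to the sandwiched one for $\alpha>1$, and it is known to lie above the former and below the latter. We show that, in finite dimensions, it is subadditive for $0<\alpha<1$ and superadditive for $1<\alpha\leq2$. For faithful states, equality holds exactly when one of the two pairs commutes. For these orders, we use this to split each of the known comparisons into two sharp inequalities: the amount by which a pair of states increases the divergence of any other pair lies between its own divergence and the regularized one. The main tool is a new inequality for the von Neumann entropy of a sum of two tensor products. It also gives a tensorization inequality for faithful states and all $f$-divergences with $x^2f''(x)$ operator convex. Superadditivity for $\alpha>2$ remains open.
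\end{abstract}

\tableofcontents

\section{Introduction}

The behavior of a divergence on independent systems determines how its one-shot and asymptotic uses are related. We study this behavior for the quantum $f$-divergences of Hirche and Tomamichel~\cite{HT},
\begin{align}
D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\,\d\gamma, \label{Eq:Df}
\end{align}
where $f$ is convex and twice differentiable with $f(1)=0$, and $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$ is the Hockey-Stick divergence. By a theorem of Frenkel~\cite{Frenkel}, the choice $f(x)=x\log x$ gives the Umegaki relative entropy, which is additive. The choice $f(x)=\frac{x^\alpha-1}{\alpha-1}$ gives a Hellinger divergence $H_\alpha$, and with it the R\'enyi divergence
\begin{align}
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log Q_\alpha(\rho\|\sigma),\qquad Q_\alpha(\rho\|\sigma)=1+(\alpha-1)H_\alpha(\rho\|\sigma).
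\end{align}
This divergence is not additive, but its regularization is known~\cite{HT,HMT}:
\begin{align}
\lim_{n\to\infty}\frac1nD_\alpha\big(\rho^{\otimes n}\big\|\sigma^{\otimes n}\big)=
\begin{cases}
\overline D_\alpha(\rho\|\sigma)&0<\alpha<1,\\
\widetilde D_\alpha(\rho\|\sigma)&\alpha>1,
\end{cases}\label{Eq:reg}
\end{align}
with $\overline D_\alpha$ the Petz~\cite{Petz} and $\widetilde D_\alpha$ the sandwiched~\cite{MDSFT,WWY} R\'enyi divergence.

Beigi, Hirche and Tomamichel~\cite{BHT} derived trace representations of $D_\alpha$ and used them to compare it with its regularization:
\begin{align}
D_\alpha(\rho\|\sigma)\geq\overline D_\alpha(\rho\|\sigma)\quad(0<\alpha<1),\qquad\quad
D_\alpha(\rho\|\sigma)\leq\widetilde D_\alpha(\rho\|\sigma)\quad(\alpha>1). \label{Eq:BHT}
\end{align}
The first inequality underlies their proof of achievability of the quantum Chernoff bound. They proved the second for integer orders and conjectured the general case, which was settled by Liu, Hirche and Cheng~\cite{LHC}. Both inequalities compare one copy with infinitely many. They do not determine the sign of the non-additivity for two copies, or for two different pairs of states.

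Here we determine this sign for all orders up to two. Let $\rho,\sigma$ and $\rho',\sigma'$ be two pairs of finite dimensional states, each with finite divergence. We prove that for $0<\alpha<1$,
\begin{align}
D_\alpha(\rho\|\sigma)\;\geq\;D_\alpha(\rho\otimes\rho'\|\sigma\otimes\sigma')-D_\alpha(\rho'\|\sigma')\;\geq\;\overline D_\alpha(\rho\|\sigma), \label{Eq:intro1}
\end{align}
and that for $1<\alpha\leq2$,
\begin{align}
D_\alpha(\rho\|\sigma)\;\leq\;D_\alpha(\rho\otimes\rho'\|\sigma\otimes\sigma')-D_\alpha(\rho'\|\sigma')\;\leq\;\widetilde D_\alpha(\rho\|\sigma). \label{Eq:intro2}
\end{align}
Dropping the middle terms gives back Equation~\eqref{Eq:BHT}. For every fixed pair $\rho,\sigma$, the outer terms are the best possible bounds that do not depend on $\rho',\sigma'$. The inequalities on the left, subadditivity and superadditivity, are our main contribution. For faithful states they are strict unless one of the two pairs commutes. In particular, for a faithful non-commuting pair and these orders, the limit in Equation~\eqref{Eq:reg} is approached strictly monotonically along $n=1,2,4,\dots$. The inequalities on the right come from adapting the Araki-Lieb-Thirring argument of~\cite{BHT}, and the one in Equation~\eqref{Eq:intro2} holds for all $\alpha>1$.

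The main step is an entropy inequality. To every pair of faithful states belongs a pair of probability distributions with the same Hockey-Stick divergences~\cite{BHT,LHC}. Suppose that a bit $Z$ is encoded into a quantum system $\mathsf B_1$ using one such pair of states, and independently into $\mathsf B_2$ using another. Let $\mathsf Y_1,\mathsf Y_2$ be the outputs of the corresponding classical encodings. Then $H(Z|\mathsf B_i)=H(Z|\mathsf Y_i)$ for every prior, and we show that
\begin{align}
H(Z|\mathsf B_1\mathsf B_2)\geq H(Z|\mathsf Y_1\mathsf Y_2). \label{Eq:intro3}
\end{align}
The proof expresses the difference of the two sides through an integral of slacks in the trace minimization principle of Kova\v{c}-Striko and Veseli\'c~\cite{KV}. Passing from entropies to power functions by an integral representation is what limits the order to $\alpha\leq2$.

The closest earlier work on tensor products is that of Nuradha, Bhalerao, Hirche, Wilde and Xu~\cite{NBHWX}. They prove that $1-E_\gamma$ is supermultiplicative when the thresholds $\gamma$ are multiplied. That inequality is generally strict already for commuting states, for which $D_\alpha$ is additive. They also find the constant correction to $D_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})\approx n\overline D_\alpha(\rho\|\sigma)$ as $n\to\infty$, for $\alpha<1$. In the same range, combining Equation~\eqref{Eq:BHT} with the Nussbaum-Szko{\l}a bound~\cite{NS}, or with its refinement by Cheng and Liu~\cite{CL}, gives subadditivity up to an additive constant. To our knowledge, the exact inequalities are new.

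Section~\ref{Sec:prelim} fixes the notation and collects the facts on $f$-divergences and Hermitian pencils that we need. Section~\ref{Sec:entropy} proves the entropy inequality, including its equality cases. In Section~\ref{Sec:Renyi} we deduce Equations~\eqref{Eq:intro1} and~\eqref{Eq:intro2}, which form Theorem~\ref{Thm:main}, and extend the tensorization inequality to further $f$-divergences.

\section{Definitions and preliminary results}\label{Sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional. A state is faithful if it is positive definite, and $\rho\ll\sigma$ means that $\ker\sigma\subseteq\ker\rho$. For a Hermitian operator $X$, we write $X_+$ for its positive part, $\{X>0\}$ for the projection onto the support of $X_+$, and $X|_\cK$ for the compression of $X$ to a subspace $\cK$. Inverses are taken on the support. Logarithms are natural and $\eta(x)=x\log x$. The Petz and sandwiched R\'enyi divergences are $\frac1{\alpha-1}\log\overline Q_\alpha$ and $\frac1{\alpha-1}\log\widetilde Q_\alpha$, where
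\begin{align}
\overline Q_\alpha(\rho\|\sigma)=\tr\big[\rho^\alpha\sigma^{1-\alpha}\big],\qquad
\widetilde Q_\alpha(\rho\|\sigma)=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
\end{align}

\subsection{$f$-divergences and their classical representation}

Equation~\eqref{Eq:Df} can be written as $D_f(\rho\|\sigma)=\int_0^\infty f''(\gamma)\big(E_\gamma(\rho\|\sigma)-(1-\gamma)_+\big)\d\gamma$, see~\cite[Lemma 2.5]{HT}. For power functions this gives
\begin{align}
Q_\alpha(\rho\|\sigma)=
\begin{cases}
\alpha(1-\alpha)\int_0^\infty\gamma^{\alpha-2}\big(1-E_\gamma(\rho\|\sigma)\big)\,\d\gamma&0<\alpha<1,\\[3pt]
\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}E_\gamma(\rho\|\sigma)\,\d\gamma&\alpha>1.
\end{cases}\label{Eq:Q}
\end{align}
Hence, $D_\alpha(\rho\|\sigma)$ is finite for $\alpha<1$ exactly when the states are not orthogonal, and for $\alpha>1$ exactly when $\rho\ll\sigma$. Since $0\leq1-E_\gamma\leq\min\{1,\gamma\}$, the function $Q_\alpha$ is jointly continuous in the states for $\alpha<1$. For $\alpha>1$ and faithful $\sigma$ it is continuous in $\rho$, because $E_\gamma$ vanishes for $\gamma\geq\|\sigma^{-1}\|$.

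Let $A,B$ be positive definite. The function $\gamma\mapsto E_\gamma(A\|B)=\tr(A-\gamma B)_+$ is convex, equals $\tr A-\gamma\tr B$ for small $\gamma$, and vanishes for large $\gamma$. Its second derivative is therefore a positive measure $\nu_{A,B}$ with compact support in $(0,\infty)$, and
\begin{align}
E_\gamma(A\|B)=\int(x-\gamma)_+\,\d\nu_{A,B}(x),\qquad\int\d\nu_{A,B}=\tr B,\qquad\int x\,\d\nu_{A,B}(x)=\tr A.
\end{align}
It follows that $\tr(xB-A)_+=\int(x-y)_+\,\d\nu_{A,B}(y)$. Differentiating at a point $x$ where $xB-A$ is invertible, we get
\begin{align}
\nu_{A,B}\big((0,x]\big)=\tr\big[B\,\{xB-A>0\}\big]. \label{Eq:cdf}
\end{align}
For faithful states, the probability measures $x\,\d\nu_{\rho,\sigma}(x)$ and $\d\nu_{\rho,\sigma}(x)$ have the same Hockey-Stick divergences as $\rho$ and $\sigma$. Consequently,
\begin{align}
D_f(\rho\|\sigma)=\int f\,\d\nu_{\rho,\sigma},\qquad Q_\alpha(\rho\|\sigma)=\int x^\alpha\,\d\nu_{\rho,\sigma}(x). \label{Eq:classical}
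\end{align}
This representation is from~\cite[Section 4.1]{BHT} and~\cite[Section 6]{LHC}.

\subsection{Hermitian pencils and their derivatives}

Let $M$ be positive definite, and let $J$ be Hermitian and invertible with $p$ positive eigenvalues. Let $u_j$ be orthonormal eigenvectors of $K=M^{-1/2}JM^{-1/2}$ with eigenvalues $1/\lambda_j$, ordered such that $\lambda_j>0$ exactly for $j\leq p$. The vectors $v_j=|\lambda_j|^{1/2}M^{-1/2}u_j$ form a basis with
\begin{align}
Mv_j=\lambda_jJv_j,\qquad v_i^\dagger Jv_j=\delta_{ij}\operatorname{sgn}\lambda_j,\qquad v_i^\dagger Mv_j=\delta_{ij}|\lambda_j|. \label{Eq:basis}
\end{align}
We define
\begin{align}
\Lambda(M,J)&=\sum_{j\leq p}\lambda_j,&\Gamma(M,J)&=M^{-1/2}(K_+)^{-1}M^{-1/2}=\sum_{j\leq p}v_jv_j^\dagger,\\
\ell(M,J)&=\sum_{j\leq p}\log\lambda_j,&\Theta(M,J)&=M^{-1/2}\{K>0\}M^{-1/2}.
\end{align}
These depend smoothly on $(M,J)$, since $K$ is invertible. We have $\tr[\Gamma M]=\Lambda$ and $\tr[\Gamma J]=p$. The range of $\Gamma$ is the sum of the eigenspaces of $J^{-1}M$ with positive eigenvalues.

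\begin{lemma}\label{Lem:deriv}
The differential of $\ell$ is $\d\ell=\tr[\Theta\,\d M]-\tr[\Gamma\,\d J]$. For fixed $J$, we have $\d\Lambda=\tr[\Gamma\,\d M]$.
\end{lemma}
\begin{proof}
Put $W=M^{-1/2}$ and $X=(\d W)W^{-1}$. Then $\d K=W(\d J)W+XK+KX^\dagger$, and differentiating $WMW=\Id$ gives $X+X^\dagger=-W(\d M)W$. Thus, for $g$ smooth near the spectrum of $K$,
\begin{align}
\d\tr g(K)=\tr\big[g'(K)\,W(\d J)W\big]-\tr\big[Kg'(K)\,W(\d M)W\big].
\end{align}
Take $g(t)=-\log t$ or $g(t)=1/t$ for $t>0$, and $g(t)=0$ for $t<0$.
\end{proof}

The next lemma is a case of the trace minimization principle of~\cite{KV}, see also~\cite{LLB}. We include the proof because we need the equality condition.

\begin{lemma}\label{Lem:KyFan}
For positive definite $M,M'$, we have $\tr[\Gamma(M,J)M']\geq\Lambda(M',J)$, with equality if and only if $\Gamma(M,J)=\Gamma(M',J)$.
\end{lemma}
\begin{proof}
Let $v_j'$ and $\lambda_j'$ belong to $(M',J)$. For $i\leq p$, expand $v_i=\sum_{j\leq p}Y_{ji}v_j'+\sum_{j>p}Z_{ji}v_j'$. Equation~\eqref{Eq:basis} gives $Y^\dagger Y=\Id+Z^\dagger Z\geq\Id$. As $Y$ is square, also $YY^\dagger\geq\Id$. Therefore,
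\begin{align}
\tr[\Gamma(M,J)M']=\sum_{j\leq p}\lambda_j'(YY^\dagger)_{jj}+\sum_{j>p}|\lambda_j'|(ZZ^\dagger)_{jj}\geq\sum_{j\leq p}\lambda_j'.
\end{align}
Equality forces $Z=0$. Then $Y$ is unitary and $\Gamma(M,J)=\Gamma(M',J)$. The converse is clear.
\end{proof}

\section{An entropy inequality for tensor products}\label{Sec:entropy}

For positive operators $A,B$, define
\begin{align}
\Phi(A,B)=\tr\eta(A+B)-\tr\eta(A)-\tr\eta(B).
\end{align}
This function is homogeneous of degree one and additive under direct sums. If a bit with distribution $(q,1-q)$ is encoded into the states $\rho$ and $\sigma$, then its conditional entropy given the quantum system is $\Phi(q\rho,(1-q)\sigma)$. The goal of this section is the following result.

\begin{theorem}\label{Thm:entropy}
Let $A,B$ be positive definite operators on one Hilbert space and $F,G$ positive definite operators on another. Then
\begin{align}
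\Phi(A\otimes F,B\otimes G)\geq\int\Phi(xF,G)\,\d\nu_{A,B}(x),
\end{align}
with equality if and only if $[A,B]=0$ or $[F,G]=0$.
\end{theorem}

In particular, for numbers $a,b>0$,
\begin{align}
\Phi(aA,bB)=\int\Phi(ax,b)\,\d\nu_{A,B}(x), \label{Eq:scalar}
\end{align}
which is also a consequence of Frenkel's formula. Applying this identity to the integrand in the theorem gives Equation~\eqref{Eq:intro3}.

The following notation is used throughout the section. Write $\nu=\nu_{A,B}$ and $\Omega=A\otimes F+B\otimes G$. For $x,s\geq0$, put
\begin{align}
S_x&=xB-A,&T_x&=xF+G,&J_x&=S_x\otimes T_x,\\
M&=\Omega+s\Id,&M_0&=B\otimes T_x+s\Id.
\end{align}
The family $J_x$ is chosen to satisfy the two identities
\begin{align}
M_0-M=S_x\otimes F,\qquad\partial_xJ_x=B\otimes T_x+S_x\otimes F=2M_0-M-s\Id. \label{Eq:key}
\end{align}
The operator $J_x$ is singular exactly when $x$ lies in the spectrum $\Sigma\subset(0,\infty)$ of $B^{-1/2}AB^{-1/2}$. Fix $\xi>\max\Sigma$, so that $J_0$ is negative definite and $J_\xi$ is positive definite. For $x\notin\Sigma$, we write $\Lambda,\ell,\Gamma$ for the quantities associated with $(M,J_x)$ and $\Lambda_0,\ell_0,\Gamma_0,\Theta_0$ for those associated with $(M_0,J_x)$. By Lemma~\ref{Lem:KyFan},
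\begin{align}
R(x,s):=\tr[\Gamma M_0]-\Lambda_0\geq0,\qquad R_0(x,s):=\tr[\Gamma_0M]-\Lambda\geq0.
\end{align}
We will integrate $\partial_x(\ell_0-\ell)$ over $x$ and $s$. The boundary terms produce the entropies, and $R$ and $R_0$ account for the gap in the theorem.

\subsection{A differential identity}

We first evaluate the quantities belonging to $M_0$. For fixed $x\notin\Sigma$, diagonalize $T_x=\sum_kt_k|k\rangle\langle k|$ and let $F_{kl}=\langle k|F|l\rangle$. Both $M_0$ and $J_x$ are block diagonal, with blocks $t_k(B+\frac s{t_k}\Id)$ and $t_kS_x$. Hence,
\begin{align}
\Gamma_0=\sum_k\frac1{t_k}\,\Gamma\Big(B+\frac s{t_k}\Id,S_x\Big)\otimes|k\rangle\langle k|, \label{Eq:blocks}
\end{align}
and the same formula holds with $\Theta$ in place of $\Gamma$. Define
\begin{align}
\Pi(x,u)=\big\{(B+u\Id)^{-1/2}S_x(B+u\Id)^{-1/2}>0\big\},\qquad w(x,u)=\tr\big[B(B+u\Id)^{-1}\Pi(x,u)\big].
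\end{align}
If $S_x$ has $p(x)$ positive eigenvalues, we obtain
\begin{align}
\tr[\Gamma_0(S_x\otimes F)]&=p(x)\tr[T_x^{-1}F]=:c(x), \label{Eq:c}\\
\tr[\Theta_0(B\otimes F)]&=\sum_k\frac{F_{kk}}{t_k}\,w\Big(x,\frac s{t_k}\Big). \label{Eq:Theta}
\end{align}
Note that $c(x)$ does not depend on $s$ and that $w$ does not depend on $F$ and $G$. As $u\to\infty$, the operator $u(B+u\Id)^{-1/2}S_x(B+u\Id)^{-1/2}$ tends to the invertible operator $S_x$, so $\Pi(x,u)\to\{S_x>0\}$. With Equation~\eqref{Eq:cdf}, this gives
\begin{align}
0\leq u\,w(x,u)\leq\tr B,\qquad\lim_{u\to\infty}u\,w(x,u)=P(x):=\nu\big((0,x]\big). \label{Eq:w}
\end{align}

\begin{lemma}\label{Lem:identity}
For $x\notin\Sigma$ and $s\geq0$, we have
\begin{align}
\partial_x(\ell_0-\ell)=\tr[\Theta_0(B\otimes F)]+2R+\partial_s(sR_0).
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:deriv}, $\partial_s\Lambda=\tr\Gamma$ and $\partial_s\Lambda_0=\tr\Gamma_0$. Since $M$ does not depend on $x$, the same lemma and Equation~\eqref{Eq:key} give
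\begin{align}
-\partial_x\ell=\tr[\Gamma\,\partial_xJ_x]=2\tr[\Gamma M_0]-\Lambda-s\,\partial_s\Lambda=2R+2\Lambda_0-\partial_s(s\Lambda).
\end{align}
Next, $\partial_xM_0=B\otimes F$ and $\partial_xJ_x=M_0-s\Id+S_x\otimes F$. With Equation~\eqref{Eq:c}, we find
\begin{align}
\partial_x\ell_0&=\tr[\Theta_0(B\otimes F)]-\big(\Lambda_0-s\,\partial_s\Lambda_0+c(x)\big)\\
&=\tr[\Theta_0(B\otimes F)]-2\Lambda_0+\partial_s\big(s\Lambda_0-s\,c(x)\big).
\end{align}
The claim follows by adding the two equations, because $R_0=\Lambda_0-c(x)-\Lambda$.
\end{proof}

Both $\ell$ and $\ell_0$ diverge when $x$ approaches a point of $\Sigma$ from the right. The next lemma shows that their difference does not even jump there.

\begin{lemma}\label{Lem:cont}
For every $L>0$, the function $\ell_0-\ell$ extends continuously to $[0,\xi]\times[0,L]$.
\end{lemma}
\begin{proof}
Let $y\in\Sigma$, let $\cK=\ker J_y=\ker(S_y\otimes\Id)$, and let $m=\dim\cK$. As $x\to y$, exactly $m$ eigenvalues of $K=M^{-1/2}J_xM^{-1/2}$ tend to zero, and the others stay away from zero, uniformly in $s\in[0,L]$. Let $z(x,s)$ be the product of the $m$ small eigenvalues and $\omega(x,s)$ the product of the others. Define $z_0$ and $\omega_0$ in the same way with $M_0$ in place of $M$.

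The eigenvalues that stay away from zero contribute continuously to $\ell$ and $\ell_0$. Since $S_x$ is strictly increasing in $x$, Sylvester's law of inertia shows that the small eigenvalues are all negative for $x<y$ and all positive for $x>y$. Their contribution to $\ell_0-\ell$ is thus zero for $x<y$ and $\log(z/z_0)$ for $x>y$. From $z\,\omega\det M=\det J_x=z_0\,\omega_0\det M_0$, we get
\begin{align}
\frac z{z_0}=\frac{\omega_0\det M_0}{\omega\det M}.
\end{align}
The right hand side is continuous near $x=y$, so it remains to show that it equals one at $x=y$. There, comparing the coefficients of $\varepsilon^m$ in $\det M\,\det(K+\varepsilon\Id)=\det(J_y+\varepsilon M)$ yields
\begin{align}
\omega\det M=\det\big(J_y|_{\cK^\perp}\big)\det\big(M|_\cK\big),
\end{align}
and likewise for $M_0$. Finally, $M|_\cK=M_0|_\cK$ at $x=y$, because $M_0-M=S_y\otimes F$ vanishes on $\cK$.
\end{proof}

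\subsection{An exact expression for the gap}

The inequality in Theorem~\ref{Thm:entropy} is an immediate consequence of the following formula.

\begin{proposition}\label{Prop:gap}
We have
\begin{align}
\Phi(A\otimes F,B\otimes G)-\int\Phi(xF,G)\,\d\nu(x)=\lim_{L\to\infty}\Delta_L,
\end{align}
where
\begin{align}
\Delta_L=\int_0^\xi\Big(2\int_0^LR(x,s)\,\d s+L\,R_0(x,L)\Big)\d x\geq0.
\end{align}
\end{proposition}
\begin{proof}
Let $g_L(x)=\int_0^L(\ell_0-\ell)\,\d s$. By Lemma~\ref{Lem:identity} and Equation~\eqref{Eq:Theta}, for $x\notin\Sigma$,
\begin{align}
g_L'(x)=\sum_kF_{kk}\int_0^{L/t_k}w(x,u)\,\d u+2\int_0^LR(x,s)\,\d s+L\,R_0(x,L). \label{Eq:gprime}
\end{align}
All three terms are non-negative and continuous outside the finite set $\Sigma$, and $g_L$ is continuous on $[0,\xi]$ by Lemma~\ref{Lem:cont}. Therefore, they are integrable and $g_L(\xi)-g_L(0)=\int_0^\xi g_L'(x)\,\d x$. We expand both sides as $L\to\infty$.

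At $x=0$, the sums defining $\ell$ and $\ell_0$ are empty, so $g_L(0)=0$. At $x=\xi$, they run over all eigenvalues, so $\ell_0-\ell=\log\det M_0-\log\det M$. For $a>0$, we have
\begin{align}
\int_0^L\log(a+s)\,\d s=\eta(L)-L+a(1+\log L)-\eta(a)+o(1).
\end{align}
Since $B\otimes T_\xi-\Omega=S_\xi\otimes F$ and $\tr S_\xi=\int_0^\xi P(x)\,\d x$, it follows that
\begin{align}
g_L(\xi)=\tr\eta(\Omega)-\tr\eta(B\otimes T_\xi)+(1+\log L)\tr F\int_0^\xi P(x)\,\d x+o(1). \label{Eq:gxi}
\end{align}

The first term in Equation~\eqref{Eq:gprime} equals
\begin{align}
\tr F\int_0^Lw(x,u)\,\d u+\sum_kF_{kk}\int_L^{L/t_k}w(x,u)\,\d u.
\end{align}
By Equation~\eqref{Eq:w}, the sum tends to $-P(x)\tr[F\log T_x]$, and its absolute value is at most $\tr B\,\tr F\,\|\log T_x\|$, which is bounded on $[0,\xi]$. Dominated convergence and Equation~\eqref{Eq:gxi} now give
\begin{align}
\tr\eta(\Omega)-\tr\eta(B\otimes T_\xi)+\int_0^\xi P(x)\tr\big[F(\Id+\log T_x)\big]\d x=\kappa_L\tr F+\Delta_L+o(1),
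\end{align}
where $\kappa_L=\int_0^\xi\big(\int_0^Lw(x,u)\,\d u-P(x)\log L\big)\d x$ does not depend on $F$ and $G$. As $\tr[F(\Id+\log T_x)]$ is the derivative of $\tr\eta(T_x)$, integration by parts turns the integral on the left into $\tr B\,\tr\eta(T_\xi)-\int\tr\eta(T_x)\,\d\nu(x)$. Using
\begin{align}
\tr\eta(X\otimes Y)=\tr\eta(X)\,\tr Y+\tr X\,\tr\eta(Y), \label{Eq:etatensor}
\end{align}
we arrive at
\begin{align}
\tr\eta(\Omega)-\int\tr\eta(T_x)\,\d\nu(x)-\tr\eta(B)\,\tr G=\big(\kappa_L+\xi\tr\eta(B)\big)\tr F+\Delta_L+o(1). \label{Eq:almost}
\end{align}

To identify the coefficient of $\tr F$, suppose for a moment that $F$ and $G$ are numbers. Then $M_0-M$ is a multiple of $J_x$, so $J_x^{-1}M$ and $J_x^{-1}M_0$ have the same eigenvectors. For both, the sign of the eigenvalue of an eigenvector $v$ is the sign of $v^\dagger J_xv$. Hence $\Gamma=\Gamma_0$, $R=R_0=0$ and $\Delta_L=0$. Equation~\eqref{Eq:almost} with $F=1$ and $G=b>0$ then shows that $\kappa_L+\xi\tr\eta(B)$ converges to
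\begin{align}
\tr\eta(A+bB)-\int\eta(x+b)\,\d\nu(x)-b\tr\eta(B).
\end{align}
This limit cannot depend on $b$, and letting $b\to0$ shows that it equals $\tr\eta(A)-\int\eta\,\d\nu$.

Returning to general $F$ and $G$, we conclude that
\begin{align}
\lim_{L\to\infty}\Delta_L=\tr\eta(\Omega)-\int\tr\eta(T_x)\,\d\nu(x)-\tr\eta(B)\,\tr G-\Big(\tr\eta(A)-\int\eta\,\d\nu\Big)\tr F.
\end{align}
By Equation~\eqref{Eq:etatensor}, and because $\nu$ has mass $\tr B$ and first moment $\tr A$, the right hand side equals $\Phi(A\otimes F,B\otimes G)-\int\Phi(xF,G)\,\d\nu(x)$.
\end{proof}

\subsection{Cases of equality}

\begin{proof}[Proof of Theorem~\ref{Thm:entropy}]
Only the equality statement is left. We saw above that $\Delta_L=0$ when $F$ and $G$ are numbers. By additivity under direct sums, equality holds whenever $[F,G]=0$. If $A$ and $B$ commute and have joint eigenvalues $(a_i,b_i)$, then $\nu=\sum_ib_i\delta_{a_i/b_i}$, and both sides equal $\sum_i\Phi(a_iF,b_iG)$.

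Conversely, assume that equality holds and that $[F,G]\neq0$. By Proposition~\ref{Prop:gap} and continuity, $R(x,s)=0$ for all $x\in(0,\xi)\setminus\Sigma$ and $s>0$. Fix such an $x$. Lemma~\ref{Lem:KyFan} gives $\Gamma=\Gamma_0$. The range of this operator is invariant under $J_x^{-1}M$ and $J_x^{-1}M_0$, and hence under their difference $\Id\otimes T_x^{-1}F$. By Equation~\eqref{Eq:blocks}, this range is
\begin{align}
\bigoplus_k\cV(s/t_k)\otimes|k\rangle,\qquad\text{where}\quad\cV(u)=\ran\Gamma(B+u\Id,S_x)=(B+u\Id)^{-1/2}\ran\Pi(x,u).
\end{align}
As $[F,T_x]=[F,G]\neq0$, there are $k,l$ with $t_k>t_l$ and $F_{lk}\neq0$. The invariance implies $\cV(s/t_k)\subseteq\cV(s/t_l)$, and both spaces have dimension $p(x)$. Thus $\cV(u)=\cV(ru)$ for all $u>0$, where $r=t_k/t_l>1$. The projection onto $\cV(u)$ tends to $\{S_x>0\}$ as $u\to\infty$, so iterating gives $\cV(u)=\ran\{S_x>0\}$ for all $u>0$.

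This subspace is invariant under $S_x^{-1}(B+u\Id)$ and under $S_x$, and therefore under $B$ and $A$. So the projection $\{S_x>0\}$ commutes with $A$ and $B$. It then coincides with $\{B^{-1/2}S_xB^{-1/2}>0\}$, which is the spectral projection of $B^{-1/2}AB^{-1/2}$ for the interval $(0,x)$. Since $x\in(0,\xi)\setminus\Sigma$ was arbitrary, $B$ commutes with $B^{-1/2}AB^{-1/2}$, and hence with $A$.
\end{proof}

\section{Inequalities for R\'enyi divergences and other $f$-divergences}\label{Sec:Renyi}

In this section, $\rho_1,\sigma_1$ and $\rho_2,\sigma_2$ are two pairs of states, and we abbreviate $\rho_{12}=\rho_1\otimes\rho_2$ and $\sigma_{12}=\sigma_1\otimes\sigma_2$. It suffices to prove the inequalities for $Q_\alpha$ below for faithful states. For $\alpha<1$ this follows from continuity. For $\alpha>1$, where we assume $\rho_i\ll\sigma_i$, we restrict to the supports of the $\sigma_i$ and use continuity in the $\rho_i$.

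\subsection{Sub- and superadditivity}

\begin{theorem}\label{Thm:super}
Let $\alpha\in(0,1)\cup(1,2]$, and assume $\rho_i\ll\sigma_i$ for $i=1,2$ if $\alpha>1$. Then
\begin{align}
Q_\alpha(\rho_{12}\|\sigma_{12})\geq Q_\alpha(\rho_1\|\sigma_1)\,Q_\alpha(\rho_2\|\sigma_2).
\end{align}
If all four states are faithful, equality holds if and only if $[\rho_1,\sigma_1]=0$ or $[\rho_2,\sigma_2]=0$.
\end{theorem}
\begin{proof}
Let the states be faithful, and let $\nu_1,\nu_2,\nu_{12}$ be the measures of the three pairs. The function
\begin{align}
e(\gamma)=E_\gamma(\rho_{12}\|\sigma_{12})-\iint(xy-\gamma)_+\,\d\nu_1(x)\,\d\nu_2(y)
\end{align}
is continuous and has compact support in $(0,\infty)$, since both terms equal $1-\gamma$ for small $\gamma$ and vanish for large $\gamma$. By Taylor's formula, every twice continuously differentiable $f$ satisfies
\begin{align}
\int f\,\d\nu_{12}-\iint f(xy)\,\d\nu_1(x)\,\d\nu_2(y)=\int_0^\infty f''(\gamma)\,e(\gamma)\,\d\gamma. \label{Eq:Taylor}
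\end{align}
The functions $f=\eta$ and $f=-\log$ give the relative entropies $D(\rho\|\sigma)$ and $D(\sigma\|\rho)$~\cite{Frenkel,HT}. These are additive, so
\begin{align}
\int_0^\infty\frac{e(\gamma)}\gamma\,\d\gamma=\int_0^\infty\frac{e(\gamma)}{\gamma^2}\,\d\gamma=0. \label{Eq:moments}
\end{align}
Now take $f(x)=\Phi(x,t)$ with $t>0$, for which $f''(x)=\frac1{x+t}-\frac1x$. Equations~\eqref{Eq:scalar}, \eqref{Eq:Taylor} and~\eqref{Eq:moments} give
\begin{align}
I(t):=\int_0^\infty\frac{e(\gamma)}{\gamma+t}\,\d\gamma=\Phi(\rho_1\otimes\rho_2,\sigma_1\otimes t\sigma_2)-\int\Phi(x\rho_2,t\sigma_2)\,\d\nu_1(x). \label{Eq:I}
\end{align}
By Theorem~\ref{Thm:entropy}, $I(t)=0$ for all $t>0$ if one of the pairs commutes, and $I(t)>0$ for all $t>0$ otherwise.

For $\alpha<2$, we use the integral representations
\begin{align}
\gamma^{\alpha-2}=
\begin{cases}
\frac{\sin\alpha\pi}\pi\int_0^\infty t^{\alpha-2}\big(\frac1\gamma-\frac1{\gamma+t}\big)\d t&0<\alpha<1,\\[4pt]
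-\frac{\sin\alpha\pi}\pi\int_0^\infty t^{\alpha-2}\frac1{\gamma+t}\,\d t&1<\alpha<2.
\end{cases}
\end{align}
Inserting them into Equation~\eqref{Eq:Taylor} with $f(x)=x^\alpha$, and using Fubini's theorem and Equation~\eqref{Eq:moments}, we get in both cases
\begin{align}
Q_\alpha(\rho_{12}\|\sigma_{12})-Q_\alpha(\rho_1\|\sigma_1)\,Q_\alpha(\rho_2\|\sigma_2)=\frac{\alpha(1-\alpha)\sin\alpha\pi}\pi\int_0^\infty t^{\alpha-2}I(t)\,\d t.
\end{align}
The prefactor is positive for $\alpha\in(0,1)\cup(1,2)$, which proves the theorem for these orders.

For $\alpha=2$, we argue directly in order to keep the equality condition. Let $\sigma=\sum_iq_i|i\rangle\langle i|$. Evaluating the integral in $Q_2(\rho\|\sigma)=\int_0^\infty\tr[(\rho(\sigma+s\Id)^{-1})^2]\,\d s$ (see~\cite{HT} or Lemma~\ref{Lem:trace} below) gives
\begin{align}
Q_2(\rho\|\sigma)=\sum_{i,j}\frac{|\langle i|\rho|j\rangle|^2}{\sqrt{q_iq_j}}\,h\Big(\frac12\log\frac{q_i}{q_j}\Big),\qquad h(u)=\frac u{\sinh u}=\prod_{n\geq1}\Big(1+\frac{u^2}{\pi^2n^2}\Big)^{-1}.
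\end{align}
Under tensor products, the weights multiply and the arguments of $h$ add. The weights are symmetric in $i,j$, while the argument is antisymmetric. Moreover, $[\rho,\sigma]\neq0$ exactly when some non-zero argument has non-zero weight. It therefore suffices to show that
\begin{align}
\frac{h(u+v)+h(u-v)}2\geq h(u)h(v),
\end{align}
with equality exactly when $uv=0$. The case $uv=0$ is clear. For real $a,b$ with $ab\neq0$,
\begin{align}
\big(1+(a+b)^2\big)\big(1+(a-b)^2\big)=(1+a^2+b^2)^2-4a^2b^2<(1+a^2)^2(1+b^2)^2.
\end{align}
Applying this to each factor of $h$ gives $h(u+v)h(u-v)>h(u)^2h(v)^2$ for $uv\neq0$, and the inequality of arithmetic and geometric means finishes the proof.
\end{proof}

By Equation~\eqref{Eq:moments}, the function $e$ changes sign whenever it is not identically zero. So the theorem could not have been obtained by comparing the quantum and the classical product at each threshold $\gamma$ separately.

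\subsection{Comparison with the Petz and sandwiched R\'enyi divergences}

For the bounds in the other direction we need trace representations. The first one below is~\cite[Theorem 3.2]{BHT} for integer orders and~\cite[Theorem 4.4]{LHC} in general. The second is a variant of~\cite[Proposition 3.6]{BHT}, with the subtracted term chosen such that the integral converges absolutely. Both have a short proof by counting eigenvalues, in the spirit of~\cite{Frenkel}.

\begin{lemma}\label{Lem:trace}
Let $\rho,\sigma$ be faithful states and $Y(s)=\rho^{1/2}(\sigma+s\Id)^{-1}\rho^{1/2}$. Then
\begin{align}
Q_\alpha(\rho\|\sigma)=
\begin{cases}
(\alpha-1)\int_0^\infty\tr Y(s)^\alpha\,\d s&\alpha>1,\\[3pt]
(1-\alpha)\int_0^\infty\big(s^{-\alpha}\tr\rho^\alpha-\tr Y(s)^\alpha\big)\,\d s&0<\alpha<1.
\end{cases}
\end{align}
\end{lemma}
\begin{proof}
Let $N(\gamma,s)$ be the number of eigenvalues of $Y(s)$ above $\gamma$, so that $\tr Y(s)^\alpha=\alpha\int_0^\infty\gamma^{\alpha-1}N(\gamma,s)\,\d\gamma$. The operator $Y(s)$ has the same eigenvalues as $(\sigma+s\Id)^{-1/2}\rho(\sigma+s\Id)^{-1/2}$. By the law of inertia, $N(\gamma,s)$ is therefore the number of eigenvalues of $\rho-\gamma\sigma$ above $\gamma s$. Hence $\int_0^\infty N(\gamma,s)\,\d s=E_\gamma(\rho\|\sigma)/\gamma$. The counting function $N_0$ of $\rho/s$ satisfies $N_0\geq N$ and $\int_0^\infty N_0(\gamma,s)\,\d s=1/\gamma$. Both formulas now follow from Equation~\eqref{Eq:Q} and Tonelli's theorem, applied to $N$ and to $N_0-N$.
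\end{proof}

\begin{proposition}\label{Prop:upper}
We have
\begin{align}
Q_\alpha(\rho_{12}\|\sigma_{12})&\leq\overline Q_\alpha(\rho_1\|\sigma_1)\,Q_\alpha(\rho_2\|\sigma_2)&&\text{for }0<\alpha<1,\\
Q_\alpha(\rho_{12}\|\sigma_{12})&\leq\widetilde Q_\alpha(\rho_1\|\sigma_1)\,Q_\alpha(\rho_2\|\sigma_2)&&\text{for }\alpha>1\text{ and }\rho_i\ll\sigma_i,\ i=1,2.
\end{align}
\end{proposition}
\begin{proof}
As in~\cite[Section 3.2]{BHT}, we use the Araki-Lieb-Thirring inequality~\cite{LT,Araki}. It states that $\tr(X^{1/2}ZX^{1/2})^\alpha\leq\tr[X^\alpha Z^\alpha]$ for positive $X,Z$ and $\alpha\geq1$, and that the reverse holds for $0<\alpha\leq1$. Let the states be faithful, let $\sigma_1=\sum_iq_i|i\rangle\langle i|$, and define $Y_2$ and $Y_{12}$ as in Lemma~\ref{Lem:trace}. Then
\begin{align}
Y_{12}(s)=\big(\rho_1^{1/2}\otimes\Id\big)\Big(\sum_i|i\rangle\langle i|\otimes q_i^{-1}Y_2(s/q_i)\Big)\big(\rho_1^{1/2}\otimes\Id\big).
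\end{align}
For $\alpha<1$, this gives
\begin{align}
s^{-\alpha}\tr\rho_{12}^\alpha-\tr Y_{12}(s)^\alpha\leq\sum_i\langle i|\rho_1^\alpha|i\rangle\,q_i^{-\alpha}\Big((s/q_i)^{-\alpha}\tr\rho_2^\alpha-\tr Y_2(s/q_i)^\alpha\Big).
\end{align}
Integrating over $s$ proves the first claim, since $\sum_i\langle i|\rho_1^\alpha|i\rangle q_i^{1-\alpha}=\overline Q_\alpha(\rho_1\|\sigma_1)$.

For $\alpha>1$, put $W=\sigma_1^{\frac{1-\alpha}{2\alpha}}\rho_1\sigma_1^{\frac{1-\alpha}{2\alpha}}$. The operator $Y_{12}(s)$ is similar to $(W\otimes\Id)\sum_i|i\rangle\langle i|\otimes q_i^{-1/\alpha}Y_2(s/q_i)$, and so
\begin{align}
\tr Y_{12}(s)^\alpha\leq\sum_i\langle i|W^\alpha|i\rangle\,q_i^{-1}\tr Y_2(s/q_i)^\alpha.
\end{align}
Integrating over $s$ proves the second claim, since $\tr W^\alpha=\widetilde Q_\alpha(\rho_1\|\sigma_1)$.
\end{proof}

Together, these results give the refinement of Equation~\eqref{Eq:BHT} announced in the introduction.

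\begin{theorem}\label{Thm:main}
Let $\rho,\sigma$ and $\rho',\sigma'$ be states such that $D_\alpha(\rho\|\sigma)$ and $D_\alpha(\rho'\|\sigma')$ are finite. For $0<\alpha<1$,
\begin{align}
D_\alpha(\rho\|\sigma)\geq D_\alpha(\rho\otimes\rho'\|\sigma\otimes\sigma')-D_\alpha(\rho'\|\sigma')\geq\overline D_\alpha(\rho\|\sigma),
\end{align}
and for $1<\alpha\leq2$,
\begin{align}
D_\alpha(\rho\|\sigma)\leq D_\alpha(\rho\otimes\rho'\|\sigma\otimes\sigma')-D_\alpha(\rho'\|\sigma')\leq\widetilde D_\alpha(\rho\|\sigma).
\end{align}
The last inequality holds for all $\alpha>1$. Moreover, for $\alpha\in(0,1)\cup(1,2]$:
\begin{enumerate}
\item[(i)] For fixed $\rho,\sigma$, the outer terms are the supremum and the infimum of the middle term over all admissible pairs $\rho',\sigma'$ in all dimensions.
\item[(ii)] If all four states are faithful, the inequality on the left is an equality if and only if $[\rho,\sigma]=0$ or $[\rho',\sigma']=0$.
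\end{enumerate}
\end{theorem}
\begin{proof}
The inequalities and (ii) follow by applying $\frac1{\alpha-1}\log$ to Theorem~\ref{Thm:super} and Proposition~\ref{Prop:upper}. For (i), let $d_k$ be the middle term for $\rho'=\rho^{\otimes k}$ and $\sigma'=\sigma^{\otimes k}$. Then $d_0=D_\alpha(\rho\|\sigma)$. The averages $\frac1n\sum_{k=0}^{n-1}d_k=\frac1nD_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})$ tend to the term on the right by Equation~\eqref{Eq:reg}, so that bound cannot be improved either.
\end{proof}

For tensor powers, we obtain an infinite chain of inequalities between the two sides of Equation~\eqref{Eq:BHT}.

\begin{corollary}
Assume that $D_\alpha(\rho\|\sigma)$ is finite and let $a_n=\frac1nD_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})$. For all integers $n\geq1$ and $m\geq2$,
\begin{align}
a_n\geq a_{mn}\geq\overline D_\alpha(\rho\|\sigma)\quad(0<\alpha<1),\qquad\quad a_n\leq a_{mn}\leq\widetilde D_\alpha(\rho\|\sigma)\quad(1<\alpha\leq2).
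\end{align}
If $\rho$ and $\sigma$ are faithful and do not commute, all these inequalities are strict.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{Thm:main} repeatedly to blocks of $n$ copies, and use the additivity of $\overline D_\alpha$ and $\widetilde D_\alpha$. Tracing out all but one factor of $[\rho^{\otimes n},\sigma^{\otimes n}]$ gives $(\tr\rho\sigma)^{n-1}[\rho,\sigma]$. Hence, tensor powers of a faithful non-commuting pair do not commute, and (ii) shows that $a_n\neq a_{mn}$. The comparison with the limit is then strict as well, because $a_{2mn}$ lies in between.
\end{proof}

\subsection{Other $f$-divergences}

The entropy inequality also compares other $f$-divergences of product states with those of the corresponding classical product distributions.

\begin{corollary}\label{Cor:f}
Let $\rho_i,\sigma_i$ be faithful states and $\nu_i=\nu_{\rho_i,\sigma_i}$ for $i=1,\dots,n$. Let $f$ be as in Equation~\eqref{Eq:Df}. If $x^2f''(x)$ is operator convex on $(0,\infty)$, then
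\begin{align}
D_f(\rho_1\otimes\dots\otimes\rho_n\|\sigma_1\otimes\dots\otimes\sigma_n)\geq\int f(x_1\cdots x_n)\,\d\nu_1(x_1)\cdots\d\nu_n(x_n).
\end{align}
If $x^2f''(x)$ is operator concave, the reverse inequality holds.
\end{corollary}
\begin{proof}
We show that Equation~\eqref{Eq:Taylor} is non-negative for every $f$ with $x^2f''(x)$ operator convex, without assuming convexity of $f$ or $f(1)=0$. This class is invariant under $f(x)\mapsto f(cx)$ for $c>0$, so the first claim follows by induction on $n$. The second follows by considering $-f$.

An operator convex function on $(0,\infty)$ can be written as
\begin{align}
a+bx+c(x-1)^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+t}\,\d\mu(t),
\end{align}
with $a,b$ real, $c\geq0$, and a positive measure $\mu$ such that $\int(1+t)^{-1}\d\mu(t)<\infty$~\cite{LR,HM}. Apply this to $x^2f''(x)$, divide by $x^2$ and expand into partial fractions. The multiples of $x^{-1}$ and $x^{-2}$ drop out by Equation~\eqref{Eq:moments}, which leaves
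\begin{align}
\int_0^\infty f''(\gamma)e(\gamma)\,\d\gamma=c\int_0^\infty e(\gamma)\,\d\gamma+\mu(\{0\})\int_0^\infty\frac{e(\gamma)}{\gamma^3}\,\d\gamma+\int_{(0,\infty)}\frac{(1+t)^2}{t^2}I(t)\,\d\mu(t).
\end{align}
We know that $I(t)\geq0$. The other two integrals are Equation~\eqref{Eq:Taylor} for $x^2/2$ and $x^{-1}/2$. They are non-negative by Theorem~\ref{Thm:super}, because $\int x^2\,\d\nu_{\rho,\sigma}=Q_2(\rho\|\sigma)$ and $\int x^{-1}\d\nu_{\rho,\sigma}=Q_2(\sigma\|\rho)$. The last identity holds since replacing $f(x)$ by $xf(1/x)$ exchanges the arguments in Equation~\eqref{Eq:Df}.
\end{proof}

For example, the Jensen-Shannon divergence has $x^2f''(x)=\frac x{2(1+x)}$, which is operator concave. On faithful product states it is therefore at most its classical counterpart. For the Hellinger divergences, $x^2f''(x)=\alpha x^\alpha$ is operator concave for $\alpha<1$ and operator convex for $1<\alpha\leq2$, but neither for $\alpha>2$. Our argument does not decide whether $D_\alpha$ is superadditive in that last range.

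\end{document}
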